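# Complexity of detecting approximate solutions by inexact proximal steps for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many inexact proximal steps, with a fixed stepsize and a relative error tolerance, a deterministic method needs in high dimension before it can stop with a guaranteed $\bar\varepsilon$-solution of a convex problem. The method sees function values and knows that a solution lies within distance $R$ of the initial point, while its cost is measured in terms of the actual distance $d_0$. We prove a lower bound and match it exactly by a method that receives a correct but unverified upper estimate of $d_0$. Up to an additive logarithm, the optimal cost has a closed form, which behaves like $\sqrt{\pi d_0R/(\mu\bar\varepsilon)}$ for small $d_0/R$, where $\mu$ is an effective stepsize, and is constant for $d_0\ge R/\sqrt3$. Finally, for every $\delta>0$, we give a method that has no estimate of $d_0$ and is optimal up to a factor $1+\delta$ and an additive constant depending only on $\delta$.

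## 1 Introduction

In this paper, we study the cost of *detecting* an approximate solution of a convex optimization problem. The question comes from Monteiro and Svaiter's analysis [18] of their IPP-CO framework, a class of inexact proximal point methods with a relative error tolerance $\sigma\in[0,1)$. With a constant stepsize $\lambda$, these methods reach an $\bar\varepsilon$-solution in $\mathcal O(\lceil d_0^2/(\lambda\bar\varepsilon)\rceil)$ iterations, where $d_0$ is the distance from the initial point to the solution set. Since $d_0$ is unknown, this bound does not say when to stop. Corollary 2.9 of [18] shows that a computable stopping test is passed within
$$\mathcal O\left(\left\lceil \frac{d_0D_C}{\lambda\bar\varepsilon}\right\rceil\right) \tag{1}$$
iterations, where $D_C$ is the diameter of a known compact convex set $C$ containing the domain of the objective function.

We determine how far (1) can be improved when $C$ is a ball of radius $R$ around the initial point. We allow any deterministic method built from the same inexact proximal steps, with access to function values and with any valid stopping rule. Let $N(d)$ be the smallest number of steps that such a method can guarantee, in every dimension, on the instances with $d_0\le d$, while remaining correct on all instances. We characterize $N(d)$ exactly through a convex program with two constraints, and deduce that
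$$T(d)-2\log(1+T(d))-12\ <\ N(d)\ \le\ \lceil T(d)\rceil, \tag{2}$$
where
$$T(d):=R\sqrt{\frac{\phi(d/R)}{\mu\bar\varepsilon}},\qquad \phi(r):=\min_{0\le\theta<\pi/2}\theta\,(\cot\theta+r^2\tan\theta),\qquad \mu:=\Big(1-\frac\sigma2\Big)\lambda. \tag{3}$$
We have $\phi(r)\sim\pi r$ as $r\downarrow0$. Thus the product of two distances in (1) is intrinsic to detection, and the best possible order is the square root of (1). We also have $\phi(r)=1$ exactly when $r\ge1/\sqrt3$. In that range, the proximity of a solution saves at most logarithmically many steps.

The method attaining $N(d)$ is tuned to $d$, whereas the point of (1) is that it holds without knowledge of $d_0$. We show that this knowledge does not affect the leading constant. For every $\delta>0$, a single method stops within $(1+\delta)T(d_0)+\mathcal O_\delta(1)$ steps on every instance. These results carry over, up to one oracle call, to unconstrained minimization of convex functions with $L$-Lipschitz gradient, with $\mu=1/L$.

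The closest earlier results concern *finding* an approximate solution, which amounts to the case $d=R$. Drori [6] obtained the exact complexity for smooth functions, and later treated weighted initial conditions in [7]. For exact proximal steps, Jang, Das Gupta and Ryu [14] proved that a method of Güler [11] is exactly optimal (see also [9]). Computable accuracy certificates are studied in [20, 5], and in [10] over a ball whose radius is the assumed bound on the initial distance. An upper bound of order $\sqrt{d_0R/(\lambda\bar\varepsilon)}$ follows from accelerated proximal schemes such as those of [11, 19, 2] and, in the smooth case, from parameter-free gradient minimization [16]. We do not claim this order as new. To our knowledge, the lower bound for arbitrary stopping rules with $d<R$, its exact attainment, and its attainment to leading order without an estimate of $d_0$ are new. The instance-dependent cost of certification has been studied for zeroth-order Lipschitz optimization in [1].

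The paper is laid out as follows. Subsection 1.1 fixes notation. Section 2 defines certifying methods and proves the lower bound. Section 3 presents a framework containing an optimal method and establishes (2). Section 4 removes the need for an estimate of $d_0$. Section 5 treats smooth minimization, and Section 6 contains closing comments. Two appendices hold the technical proofs.

### 1.1 Notation

We work in a finite dimensional Euclidean space $\mathcal X$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$, the inclusion $v\in\partial_\varepsilon f(x)$ means that $f(u)\ge f(x)+\langle v,u-x\rangle-\varepsilon$ for all $u\in\mathcal X$. We write $t_+:=\max\{t,0\}$, and $\log$ is the natural logarithm. The distance from a point to the empty set is $+\infty$. In (3), $\theta\cot\theta$ is taken to be $1$ at $\theta=0$, and we set $\phi(0):=0$.

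## 2 A lower bound for certifying methods

In this section, we describe the computational model and construct pairs of functions that no method can tell apart quickly.

Fix $x_0\in\mathcal X$, positive scalars $R,\lambda,\bar\varepsilon$, and $\sigma\in[0,1)$. Let $C:=\{x:\|x-x_0\|\le R\}$. We consider the problem
$$f^*=\inf\{f(x):x\in\mathcal X\},$$
where:

**A.1)** $f$ is proper, closed and convex;

**A.2)** $f$ has a minimizer in $C$.

Under A.1, condition A.2 holds whenever $\operatorname{dom}f\subseteq C$. We let $x^*$ be the minimizer closest to $x_0$ and set $d_0:=\|x_0-x^*\|\le R$. A point $\bar x$ is an $\bar\varepsilon$-solution if $f(\bar x)-f^*\le\bar\varepsilon$.

The function $f$ is accessed through an oracle. Given a query $y\in\mathcal X$, the oracle returns a triple $(x,\varepsilon,f(x))$ such that
$$v:=\frac{y-x}{\lambda}\in\partial_\varepsilon f(x),\qquad 2\lambda\varepsilon\le\sigma\|x-y\|^2. \tag{4}$$
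Any such triple is a *valid answer*. It determines the affine function $\ell(u):=f(x)+\langle v,u-x\rangle-\varepsilon$, and (4) gives
$$\ell\le f,\qquad f(x)\le\ell(y)-\mu\|v\|^2. \tag{5}$$

**Definition 2.1.** *A certifying method is a deterministic procedure, which may depend on $(x_0,R,\lambda,\sigma,\bar\varepsilon)$, with the following property. For every $f$ satisfying A.1 and A.2 and every sequence of valid answers, it stops after finitely many oracle calls and returns an $\bar\varepsilon$-solution. For $d\in(0,R]$, $N(d)$ is the least integer $N$ such that, in every dimension, some certifying method makes at most $N$ calls whenever $d_0\le d$.*

Some comments on this definition are in order. First, the method may be designed for the value $d$, but it cannot take $d_0\le d$ on trust. Second, its queries and output are unrestricted, and it need not produce a certificate of any particular form. Third, the IPP-CO framework with constant stepsize queries the oracle at the previous answer, and the stopping test (10) of [18] reads $f(x)-\min_C\ell\le\bar\varepsilon$. Fourth, (1) is sharp for that scheme. Indeed, take $x_0=0$, $d<R/2$ and $f(x)=(2\bar\varepsilon/R)(d-x)_+$ on $[-R,R]$. With exact answers, the test fails at every iteration $k\le dR/(2\lambda\bar\varepsilon)$.

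The lower bound is expressed through a convex program. For $N\ge1$ and $c=(c_1,\dots,c_N)$ with $c_1>\dots>c_N>c_{N+1}:=0$, define
$$V(c,\varepsilon):=\mu\sum_{k=1}^N\frac{(c_k+\varepsilon)^2}{c_k-c_{k+1}},$$
and let
$$E_N(d):=\max_{c,\varepsilon}\{\varepsilon:\ V(c,0)\le d^2,\ \ V(c,\varepsilon)\le R^2\}. \tag{6}$$

**Lemma 2.2.** *Problem (6) is convex and strictly feasible. Its optimal value is positive and is attained.*

*Proof.* The function $V$ is convex and positively homogeneous of degree one. Scaling down any pair with $\varepsilon>0$ gives a strictly feasible pair, with value $\varepsilon_0>0$, say. Every feasible pair with $\varepsilon\ge\varepsilon_0$ satisfies $\mu c_1\le d^2$, $\mu\varepsilon^2\le R^2c_1$ and $c_k-c_{k+1}\ge\mu\varepsilon_0^2/R^2$. These pairs therefore form a compact set. □

Assume now that $\bar\varepsilon<E_N(d)$ and, after a translation, that $x_0=0$. Let $c$ be optimal in (6) and fix $\hat\varepsilon\in(\bar\varepsilon,E_N(d))$. Define
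$$\gamma_i:=\sqrt{(c_i-c_{i+1})/\mu},\qquad i=1,\dots,N.$$
Since $V(c,\hat\varepsilon)<R^2$, we can choose $\gamma_{N+1}>0$ so large that $\sum_{i=1}^{N+1}(c_i+\hat\varepsilon)^2/\gamma_i^2\le R^2$. For orthonormal vectors $e_1,\dots,e_{N+1}$, the box
$$P:=\Big\{\sum_{i=1}^{N+1}t_ie_i:\ 0\le t_i\le\frac{c_i+\hat\varepsilon}{\gamma_i}\Big\}$$
is then contained in $C$. Define, for $u\in P$,
$$g(u):=\max_{1\le i\le N+1}\{c_i-\gamma_i\langle e_i,u\rangle\},\qquad f(u):=\max\{g(u),0\}, \tag{7}$$
and let both functions be $+\infty$ outside $P$. The minimum value of $g$ is $-\hat\varepsilon$. The function $f$ attains its minimum value $0$ at $\sum_{i\le N}(c_i/\gamma_i)e_i$, whose squared norm is $V(c,0)$. Hence $d_0\le d$ for $f$.

The construction follows the chain principle of [21, 6, 14], in which each call reveals one new direction. Here the answers must serve two functions with different optimal values.

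**Lemma 2.3.** *Let $k\le N$ and let $y$ be orthogonal to $e_k,\dots,e_{N+1}$. Then there is an answer to the query $y$ which is valid for both $f$ and $g$ and does not depend on $e_{k+1},\dots,e_{N+1}$.*

*Proof.* Let $\eta_i:=\langle e_i,y\rangle$ for $i\le k$, so that $\eta_k=0$. Let $z$ minimize
$$\max_{i\le k}\{c_i-\gamma_iz_i\}+\frac1{2\mu}\|z-\eta\|^2$$
over $\mathbb R^k_+$, and set $\zeta:=\max_{i\le k}\{c_i-\gamma_iz_i\}$. By optimality, there are weights $\omega_i\ge0$ with sum one, supported on the indices attaining $\zeta$, such that
$$z_i=(\eta_i+\mu s_i)_+,\qquad s_i:=\omega_i\gamma_i.$$
In particular $z_k\le\mu\gamma_k$, so $\zeta\ge c_k-\mu\gamma_k^2=c_{k+1}\ge0$. Define
$$\xi_i:=\min\Big\{(\eta_i+\lambda s_i)_+,\ \frac{c_i+\hat\varepsilon}{\gamma_i}\Big\},\qquad x:=\sum_{i\le k}\xi_ie_i,\qquad v:=\frac{y-x}\lambda,\qquad \varepsilon:=\frac{\sigma\lambda}2\|v\|^2.$$
For each $i\le k$, either $\xi_i\ge z_i$ or $c_i-\gamma_i\xi_i=-\hat\varepsilon$. Consequently,
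$$f(x)=g(x)=\max\Big\{c_{k+1},\ \max_{i\le k}\{c_i-\gamma_i\xi_i\}\Big\}\le\zeta.$$
The triple $(x,\varepsilon,f(x))$ does not involve $e_{k+1},\dots,e_{N+1}$, and it satisfies the inequality in (4).

It remains to check the inclusion in (4). The point $x$ is the projection of $y+\lambda\sum_is_ie_i$ onto $P$. Thus $\langle v+\sum_is_ie_i,u-x\rangle\le0$ for all $u\in P$, and hence
$$\begin{aligned}f(u)\ge g(u)&\ge\sum_{i\le k}\omega_i(c_i-\gamma_i\langle e_i,u\rangle)=\zeta-\sum_{i\le k}s_i\langle e_i,u-x\rangle-\sum_{i\le k}s_i(\xi_i-z_i)\\&\ge g(x)+\langle v,u-x\rangle-\sum_{i\le k}s_i(\xi_i-z_i).\end{aligned}$$
Let $r_i:=(\xi_i-\eta_i)/\lambda=-\langle e_i,v\rangle$. Since $\sum_ir_i^2\le\|v\|^2$, it suffices to show that $s_i(\xi_i-z_i)\le\sigma\lambda r_i^2/2$. This is clear if $\xi_i=0$. If $\xi_i>0$, then $r_i\le s_i$. Using $z_i\ge\eta_i+\mu s_i$, $s_i\ge0$ and $\sigma<1$, we obtain
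$$\frac{\sigma\lambda}2r_i^2-s_i(\xi_i-z_i)\ \ge\ \frac{\sigma\lambda}2r_i^2-\lambda s_ir_i+\mu s_i^2=\lambda(s_i-r_i)\Big[\Big(1-\frac\sigma2\Big)s_i-\frac\sigma2r_i\Big]\ge0.\qquad\square$$

**Theorem 2.4.** *Let $d\in(0,R]$ and $N\ge1$. Assume that $\bar\varepsilon<E_N(d)$ and $\dim\mathcal X\ge2N+2$. Then, for every certifying method, there are a function $f$ satisfying A.1, $\operatorname{dom}f\subseteq C$ and $d_0\le d$, and valid answers for $f$, on which the method makes more than $N$ calls.*

*Proof.* We choose the vectors $e_k$ while the method runs. When it makes its $k$-th query $y_k$, with $k\le N$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k,e_1,\dots,e_{k-1}$, and return the answer of Lemma 2.3. Continue until the method stops with an output $\bar x$ or asks for call number $N+1$. Then complete the orthonormal family by vectors orthogonal to all answered queries, and to $\bar x$ if it exists. The dimension is large enough for this.

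By Lemma 2.3, all answers are valid for both functions in (7). If the method had stopped, then $\langle e_{N+1},\bar x\rangle=0$ would give $g(\bar x)\ge0$. Thus $g(\bar x)-\min g\ge\hat\varepsilon>\bar\varepsilon$, and the method would be incorrect on $g$. It therefore makes more than $N$ calls on $f$. □

The proof uses the correctness of the method only on functions with domain in $C$. The lower bound therefore also holds under the bounded domain assumption of [18, Corollary 2.9].

## 3 A framework of two-sequence accelerated methods

In this section, we show that Theorem 2.4 is exact. The accelerated schemes of [11, 19, 2] carry one auxiliary sequence. The framework below carries two. One will be compared with $x^*$, and the other with the point of $C$ at which a lower model of $f$ is smallest.

**Two-sequence (TS) framework:**

0) Let $\alpha\ge0$, $\beta>0$ and finite or infinite sequences $a_k\ge0$, $b_k>0$ be given such that
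$$\alpha a_k^2+\beta b_k^2\le2\mu M_k,\qquad\text{where } M_k:=\sum_{i=1}^k(\alpha a_i+\beta b_i); \tag{8}$$
set $M_0=0$, $p_0=q_0=x_0$ and $k=1$;

1) call the oracle at
$$y_k:=\frac{M_{k-1}x_{k-1}+\alpha a_kp_{k-1}+\beta b_kq_{k-1}}{M_k}$$
to obtain $x_k$, $v_k$ and $\ell_k$ as in (4) and (5);

2) set $p_k=p_{k-1}-a_kv_k$ and $q_k=q_{k-1}-b_kv_k$, increase $k$ by one, and return to step 1.

**end**

Let $B_k:=\sum_{i\le k}b_i$ and $\bar\ell_k:=B_k^{-1}\sum_{i\le k}b_i\ell_i$. Since $\bar\ell_k\le f$, condition A.2 shows that the computable quantity
$$G_k:=f(x_k)-\min_C\bar\ell_k$$
is an upper bound on $f(x_k)-f^*$.

**Lemma 3.1.** *For every $k\ge1$ and $u\in\mathcal X$,*
$$f(x_k)-\bar\ell_k(u)\le\frac{\alpha d_0^2+\beta\left(\|u-x_0\|^2-\|u-q_k\|^2\right)}{2\beta B_k}.$$

*Proof.* By (5), (8) and the definition of $y_k$,
$$M_kf(x_k)\le M_{k-1}f(x_{k-1})+\alpha\Big[a_k\ell_k(p_{k-1})-\frac{a_k^2}2\|v_k\|^2\Big]+\beta\Big[b_k\ell_k(q_{k-1})-\frac{b_k^2}2\|v_k\|^2\Big],$$
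where the first term on the right is absent for $k=1$. The two brackets equal
$$a_k\ell_k(x^*)+\tfrac12\|x^*-p_{k-1}\|^2-\tfrac12\|x^*-p_k\|^2\quad\text{and}\quad b_k\ell_k(u)+\tfrac12\|u-q_{k-1}\|^2-\tfrac12\|u-q_k\|^2.$$
Sum over the first $k$ iterations and use $\ell_i(x^*)\le f^*\le f(x_k)$. Subtracting $\alpha\sum_{i\le k}a_if(x_k)$ from both sides gives the result. □

With $\alpha=0$, we recover a method of Güler's type and its usual bounds.

**Corollary 3.2.** *The choice $\alpha=0$, $\beta=1$, $a_k=0$, $b_k=\mu k$ satisfies (8) and yields*
$$f(x_k)-f^*\le\frac{d_0^2}{\mu k^2},\qquad G_k\le\frac{\min\{R^2,4d_0R\}}{\mu k^2}.$$

*Proof.* Here $M_k=B_k=\mu k(k+1)/2$, so (8) holds. Lemma 3.1 with $u=x^*$ gives the first bound, and also $\|x^*-q_k\|\le d_0$. Hence $\|q_k-x_0\|\le2d_0$. For $u\in C$, it follows that $\|u-x_0\|^2-\|u-q_k\|^2\le\min\{R^2,4d_0R\}$, which gives the second bound. □

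The optimal parameters come from the multipliers of (6). Reading a method off the dual of a worst-case problem is an idea developed in [8].

**Lemma 3.3.** *For every $N\ge1$ and $d\in(0,R]$, there are parameters for $N$ iterations of the TS framework such that $G_N\le E_N(d)$ whenever $d_0\le d$.*

*Proof.* Let $(c,\varepsilon)$ solve (6). By Lemma 2.2, there are multipliers $\alpha,\beta\ge0$ satisfying complementary slackness such that $(c,\varepsilon)$ is a stationary point of
$$\varepsilon-\frac\alpha2V(c,0)-\frac\beta2V(c,\varepsilon).$$
This function is positively homogeneous of degree one, so it vanishes at a stationary point. Therefore $E_N(d)=(\alpha d^2+\beta R^2)/2$. Define
$$a_k:=\frac{\mu c_k}{c_k-c_{k+1}},\qquad b_k:=\frac{\mu(c_k+\varepsilon)}{c_k-c_{k+1}},\qquad a_0=b_0:=0.$$
Stationarity in $\varepsilon$ reads $\beta B_N=1$, and in particular $\beta>0$. Stationarity in $c_k$ reads
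$$\alpha a_k+\beta b_k=\frac{\alpha a_k^2+\beta b_k^2}{2\mu}-\frac{\alpha a_{k-1}^2+\beta b_{k-1}^2}{2\mu}.$$
Summing these identities shows that (8) holds with equality. Lemma 3.1 now gives $G_N\le(\alpha d_0^2+\beta R^2)/2\le E_N(d)$. □

The next two results, proved in Appendix A, relate (6) to the explicit quantities in (3).

**Lemma 3.4.** *The following statements hold:*

*a) on $(0,1]$, $\phi(r)$ is nondecreasing, $\phi(r)/r^2$ is nonincreasing, and $r/2\le\phi(r)\le\min\{1,\pi r\}$;*

*b) $\phi(r)=1$ if and only if $r\ge1/\sqrt3$, and $\phi(r)/r\to\pi$ as $r\downarrow0$;*

*c) for every $d\in(0,R]$, there are $\alpha_d\ge0$ and $\beta_d>0$ such that $w(s):=\mu^{-1}[\alpha_ds^2+\beta_d(s+\bar\varepsilon)^2]^{-1}$ satisfies*
$$\alpha_dd^2+\beta_dR^2=\int_0^\infty w\,ds=T(d), \tag{9}$$
$$\mu\int_0^\infty s^2w^2\,ds\le d^2,\qquad \mu\int_0^\infty(s+\bar\varepsilon)^2w^2\,ds=R^2. \tag{10}$$

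**Proposition 3.5.** *Let $d\in(0,R]$ and $N\ge1$. If $N\ge T(d)$, then $E_N(d)<\bar\varepsilon$. If $N\le T(d)-2\log(1+T(d))-12$, then $E_N(d)>\bar\varepsilon$.*

In particular, step 0 of the following method is well defined.

**Algorithm I (Certification with a guess $d\in(0,R]$):**

0) let $N$ be the least positive integer with $E_N(d)\le\bar\varepsilon$;

1) starting from $x_0$, perform $N$ iterations of the TS framework with the parameters of Lemma 3.3;

2) if $G_N\le\bar\varepsilon$, **stop** and output $x_N$; otherwise, replace $d$ by $R$ and return to step 0.

**end**

**Theorem 3.6.** *For every $d\in(0,R]$,*
$$N(d)=\min\{N\ge1:\ E_N(d)\le\bar\varepsilon\},$$
*and Algorithm I attains this value. As a consequence, (2) holds.*

*Proof.* Let $N$ denote the right hand side. By Lemma 3.3, Algorithm I stops after its first pass if $d_0\le d$, and after at most two passes in any case. Its output is an $\bar\varepsilon$-solution, so $N(d)\le N$.

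If $N\ge2$, then $E_{N-1}(d)>\bar\varepsilon$, and Theorem 2.4 gives $N(d)\ge N$. If $N=1$, it suffices to note that one call is always needed, since $f$ could be the indicator function of any point of $C$. Finally, (2) follows from Proposition 3.5. □

Observe that $\lambda$ and $\sigma$ enter (6) only through $\mu$. For detection, inexact steps with parameters $(\lambda,\sigma)$ are thus worth exactly as much as exact steps with stepsize $(1-\sigma/2)\lambda$.

## 4 Application I: Detection without an estimate of $d_0$

In this section, we construct one method which is nearly optimal for all values of $d_0$. Restarting Algorithm I with increasing guesses would waste the calls spent on the unsuccessful ones. We instead let every call serve many guesses at once. The method combines projections onto level sets of a cutting-plane model, as in [17, 15], with the regret matching rule of [13], which rests on Blackwell's approachability argument [4].

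At any moment, let $\bar x$ be the best point returned by the oracle so far, let $F:=f(\bar x)$, and let $\Gamma\le f$ be the maximum of all the affine functions $\ell$ obtained so far. Define
$$\rho(t):=\tfrac12\operatorname{dist}\big(x_0,\{u:\Gamma(u)\le t\}\big)^2,\qquad t\in\mathbb R.$$
An oracle call cannot increase $F$ or decrease $\rho(t)$.

Fix an integer $m\ge2$, and let $\kappa:=1+1/m$ and $\varepsilon':=(1-1/m)\bar\varepsilon$. A *guess* is a number $d=R\kappa^{-j}$, with $j\in\{0,1,\dots\}$, such that $T(d)\ge13m^4$. There are finitely many guesses, possibly none. For each guess, let
$$h_d:=\frac{\bar\varepsilon d}{mR},\qquad Q_d(s):=\alpha_ds^2+\beta_d(s+\varepsilon')^2,$$
with $\alpha_d,\beta_d$ as in Lemma 3.4(c).

A *hypothesis* is a pair $H=(d,t)$ consisting of a guess and a level. It stands for the possibility that $d_0\le d$ and that $F$ will end up just above $t$. Its potential is
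$$\Phi_H:=\alpha_d\,\rho(t)+\beta_d\,\rho(t-\varepsilon')+\frac1{2\mu}\int_{F-t}^\infty\frac{ds}{Q_d(s)}$$
if $F\ge t$, and $\Phi_H:=+\infty$ otherwise. The potential is nonnegative and never decreases.

When $\Phi_H$ is finite, let $z_H$ and $z_H'$ be the projections of $x_0$ onto $\{\Gamma\le t\}$ and $\{\Gamma\le t-\varepsilon'\}$, respectively. With $s:=F-t$, define $Q_H:=Q_d(s)$ and the query proposed by $H$,
$$y_H:=\bar x+2\mu\alpha_ds\,(z_H-\bar x)+2\mu\beta_d(s+\varepsilon')(z'_H-\bar x). \tag{11}$$

**Algorithm II (Certification without an estimate of $d_0$):**

0) set $k=0$ and start with no hypotheses;

1) if $m$ divides $k$, perform the next iteration of the method of Corollary 3.2;

2) for each guess $d$ with $\lceil T(d)/m\rceil=k$, create the hypotheses $H=(d,F-ih_d)$ for $i=0,\dots,2m^5$, and set $k_H:=k$ for each of them;

3) if $F-\min_C\Gamma\le\bar\varepsilon$, **stop** and output $\bar x$;

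4) let $S_H:=(k-k_H-\Phi_H)_+$ for each existing hypothesis; if some $S_H$ is positive, call the oracle at
$$y:=\frac{\sum_H(S_H/Q_H)\,y_H}{\sum_HS_H/Q_H}, \tag{12}$$
where both sums run over the hypotheses with $S_H>0$;

5) increase $k$ by one and return to step 1.

**end**

The run in step 1 uses only its own answers, but the answers from both steps 1 and 4 update $\bar x$, $F$ and $\Gamma$. The level of a hypothesis stays fixed after its creation. We call one pass through steps 1 to 5 a round.

The first lemma shows that a hypothesis gains at least one unit of potential when its own proposal is used, and bounds its gain for any other query.

**Lemma 4.1.** *Let $H$ be a hypothesis created by Algorithm II, with $\Phi_H<\infty$. After a call at any point $y$, with $v$ as in (4), the new potential $\Phi_H^+$ satisfies*
$$\Phi_H^+-\Phi_H\ge1+\frac{\langle v,y_H-y\rangle}{2\mu Q_H}.$$

*Proof.* Write $H=(d,t)$, $s=F-t$, $r=d/R$ and $T=T(d)$. Let $\tau:=2\mu\alpha_ds$ and $\tau':=2\mu\beta_d(s+\varepsilon')$. We first show that (11) is a convex combination. By step 2, $0\le s\le2m^5h_d=2m^4\bar\varepsilon r$. By (9), $\alpha_d+\beta_d\le T/d^2$ and $\beta_d\le T/R^2$. Hence Lemma 3.4(a) gives
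$$\tau+\tau'\le\frac{2\mu\bar\varepsilon T}{R^2}\Big(\frac{2m^4}r+1\Big)=\frac{2\phi(r)}T\Big(\frac{2m^4}r+1\Big)\le\frac{4\pi m^4+2}T\le1.$$

We may assume that $\Phi_H^+<\infty$. Let $\ell$ be the new affine function, and mark updated quantities by a superscript $+$. If $\Gamma^+(u)\le t$, then $\Gamma(u)\le t$ and $\ell(u)\le t$. For every $a\ge0$, the projection property of $z_H$ then gives
$$\tfrac12\|u-x_0\|^2-\rho(t)\ge\tfrac12\|u-z_H\|^2\ge a\langle v,z_H-u\rangle-\frac{a^2}2\|v\|^2\ge a(\ell(z_H)-t)-\frac{a^2}2\|v\|^2.$$
This bounds $\rho^+(t)-\rho(t)$ from below. Take $a=s/Q_H$, and apply the same argument at level $t-\varepsilon'$ with $a=(s+\varepsilon')/Q_H$. The first two terms of $\Phi_H$ then increase in total by at least
$$1+\frac{\tau(\ell(z_H)-F)+\tau'(\ell(z'_H)-F)-\mu\|v\|^2}{2\mu Q_H}\ \ge\ 1+\frac{\ell(y_H)-F-\mu\|v\|^2}{2\mu Q_H},$$
where we used $\tau+\tau'\le1$ and $\ell(\bar x)\le F$.

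Since $Q_d$ is increasing on $[0,\infty)$, it follows from (5) that the third term increases by at least
$$\frac{F-F^+}{2\mu Q_H}\ge\frac{F-\ell(y)+\mu\|v\|^2}{2\mu Q_H}.$$
Adding the two estimates proves the lemma. □

The second lemma shows that some potential stays small for as long as the stopping test fails.

**Lemma 4.2.** *Let $d\ge d_0$ be a guess, and suppose that the test in step 3 fails in a round $n\ge\lceil T(d)/m\rceil$. Then, at that moment, some hypothesis $H=(d,t)$ satisfies $\Phi_H\le\kappa^2T(d)$.*

*Proof.* When the hypotheses with guess $d$ were created, the run in step 1 had performed at least $T(d)/m^2$ iterations. By Corollary 3.2 and Lemma 3.4(a), the value of $F-f^*$ was then at most
$$\frac{m^4d^2}{\mu T(d)^2}=\frac{m^4\bar\varepsilon\,(d/R)^2}{\phi(d/R)}\le2m^5h_d.$$
In round $n$, one of these hypotheses therefore has $F-h_d<t\le F$.

Since the test fails, some $u\in C$ satisfies $\Gamma(u)<F-\bar\varepsilon\le t-\varepsilon'$. Hence $\rho(t-\varepsilon')\le R^2/2$. Next, let $\xi:=h_d/\bar\varepsilon$. As $\Gamma(x^*)\le F$, convexity gives
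$$\Gamma((1-\xi)x^*+\xi u)\le F-h_d<t.$$
This point lies within distance $d+\xi R=\kappa d$ of $x_0$, so $\rho(t)\le\kappa^2d^2/2$. By (9), the first two terms of $\Phi_H$ add up to at most $\kappa^2T(d)/2$.

Rescaling the integration variable in (9) shows that the third term is at most $(\bar\varepsilon/\varepsilon')T(d)/2$. Finally, $\bar\varepsilon/\varepsilon'\le\kappa^2$ because $m\ge2$. □

**Theorem 4.3.** *For every integer $m\ge2$, Algorithm II is a certifying method. Under A.1 and A.2, it makes at most*
$$\Big(1+\frac1m\Big)^6\,T(d_0)+K_m$$
*oracle calls, where $K_m$ depends only on $m$.*

*Proof.* By Corollary 3.2, the test in step 3 is passed once the run in step 1 has performed $\lceil T(R)\rceil$ iterations. The output is an $\bar\varepsilon$-solution because $\min_C\Gamma\le f^*$. If there is no guess, then $T(R)<13m^4$ and step 4 makes no calls, so the bound holds.

Otherwise, $R$ is a guess. Let $d$ be the smallest guess with $d\ge d_0$. Then $d/\kappa<d_0$ or $T(d/\kappa)<13m^4$, and Lemma 3.4(a) yields
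$$T(d)\le\kappa\,T(d/\kappa)\le\kappa\max\{T(d_0),13m^4\}. \tag{13}$$

Suppose that the test fails in round $n\ge1$. The guesses used in step 2 up to that round have $T$-values in $[13m^4,mn]$. By Lemma 3.4(a), the ratio of any two of these guesses is at most $2\pi(mn/(13m^4))^2\le n^2$. Since $\log\kappa\ge1/(2m)$, the number of hypotheses created so far is at most
$$J:=(2m^5+1)(1+4m\log n).$$

Let $\Phi_H(k)$ denote the potential at step 3 of round $k$, and let $S_H(k):=(k-k_H-\Phi_H(k))_+$. By Lemma 4.1, the monotonicity of the potentials, and (12), every round $k<n$ satisfies
$$\sum_{H:\,S_H(k)>0}S_H(k)\,[\Phi_H(k+1)-\Phi_H(k)-1]\ge0.$$
Proposition B.1 therefore gives $S_H(n)\le3J^{3/2}n^{3/4}$ for every existing hypothesis. Applying this to the hypothesis of Lemma 4.2, we obtain
$$n\le\lceil T(d)/m\rceil+\kappa^2T(d)+3J^{3/2}n^{3/4}\le\kappa^3T(d)+1+3J^{3/2}n^{3/4}.$$
The same inequality is trivial if $n<\lceil T(d)/m\rceil$.

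For fixed $m$, the last term is $o(n)$. It is thus at most $n/(m+1)$ plus a constant depending only on $m$, and so $n\le\kappa^4T(d)+\mathcal O_m(1)$. If the method stops in round $n+1$, it has made at most $\kappa(n+1)+1$ calls. The result now follows from (13). □

Combining this theorem with (2), and taking $m$ large, gives the following conclusion.

**Corollary 4.4.** *For every $\delta>0$, there are a constant $K$, depending only on $\delta$, and a single certifying method which, for every $d\in(0,R]$, makes at most $(1+\delta)N(d)+K$ calls whenever $d_0\le d$.*

## 5 Application II: Smooth convex minimization

In this section, we transfer the results to the usual first-order oracle. We assume that:

**S.1)** $p:\mathcal X\to\mathbb R$ is convex and its gradient is $L$-Lipschitz continuous on $\mathcal X$;

**S.2)** $p$ has a global minimizer in $C$.

A query $y$ now returns $(p(y),\nabla p(y))$. Define certifying methods for this class as in Definition 2.1, and let $N_{\rm sm}(d)$ be the counterpart of $N(d)$.

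**Theorem 5.1.** *Let $N(d)$ and $T(d)$ correspond to $\lambda=1/L$ and $\sigma=0$. Then*
$$N(d)-1\le N_{\rm sm}(d)\le N(d),\qquad\forall d\in(0,R].$$
*Moreover, Algorithm II can be run with the first-order oracle, and it returns an $\bar\varepsilon$-solution for $p$ within the number of calls stated in Theorem 4.3.*

*Proof.* A function $p$ satisfies S.1 if and only if it is the Moreau envelope
$$p(y)=\min_x\Big\{f(x)+\frac L2\|x-y\|^2\Big\}$$
of a proper closed convex function $f$ (see [3, Theorem 2.1]). The two functions have the same minimizers and the same optimal value. For $\sigma=0$, the only valid answer to a query $y$ is
$$x=y-\frac1L\nabla p(y),\qquad\varepsilon=0,\qquad f(x)=p(y)-\frac1{2L}\|\nabla p(y)\|^2.$$
Each of the two oracles can therefore be simulated by one call to the other.

Since $p\le f$, an $\bar\varepsilon$-solution for $f$ is one for $p$. This proves the upper bound and the claim about Algorithm II. Conversely, one more call at an $\bar\varepsilon$-solution $y$ for $p$ produces a point $x$ with $f(x)\le p(y)$. Hence $N(d)\le N_{\rm sm}(d)+1$. □

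In particular, $N_{\rm sm}(d)\sim\sqrt{\pi LdR/\bar\varepsilon}$ when $d/R\to0$ and $LdR/\bar\varepsilon\to\infty$.

## 6 Concluding Remarks

By Corollary 3.2, about $d_0/\sqrt{\mu\bar\varepsilon}$ calls suffice to reach an $\bar\varepsilon$-solution. When $d_0/R$ is small and $T(d_0)$ is large, (2) shows that the worst-case cost of being able to stop exceeds this by a factor of about $\sqrt{\pi R/d_0}$. The classical bound in Corollary 3.2 has $4$ in place of $\pi$, so in this regime no deterministic method can reduce its leading term by more than a factor $2/\sqrt\pi\approx1.13$.

Our results have three limitations. First, the lower bound concerns deterministic methods in dimension at least $2N+2$, and for $\sigma>0$ it lets the oracle choose among the valid answers. Second, the constants are sharp for a ball centered at $x_0$. For another compact convex set containing $x_0$ and a minimizer, the upper bounds apply with $R$ equal to its diameter, but they need not be sharp. Third, Algorithm II stores all past answers and its constant $K_m$ is large. It settles a question of oracle complexity and is not proposed as a practical method. We do not know the smallest additive overhead over $N(d)$ that one method can achieve for all $d$ simultaneously.

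## A Proofs of Lemma 3.4 and Proposition 3.5

The use of a quadratic weight with two free parameters below follows Hardy's proof of Carlson's inequality [12], where the constant $\pi$ arises in the same way.

*Proof of Lemma 3.4.* For $r>0$, the function minimized in (3) is continuous on $[0,\pi/2)$ and tends to $+\infty$ at $\pi/2$. It therefore has a minimizer $\theta_r$.

a) The monotonicity statements are immediate from (3). The choices $\theta=0$ and $\cot\theta=r$ give the two upper bounds. Moreover,
$$\phi(r)\ge\max\{\theta_r\cot\theta_r,\ 2r\theta_r\}. \tag{14}$$
If $\theta_r\le1$, the first term is at least $\cos1>1/2$. Otherwise the second is at least $2r$. Thus $\phi(r)\ge r/2$.

b) Near zero, the function minimized in (3) equals $1+(r^2-1/3)\theta^2+\mathcal O(\theta^4)$. Hence $\phi(r)<1$ for $r<1/\sqrt3$. For the converse, note that $\arctan t-3t/(3+t^2)$ vanishes at $0$ and has derivative
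$$\frac{4t^4}{(1+t^2)(3+t^2)^2}\ge0.$$
With $t=\tan\theta$, this gives $\theta(\cot\theta+\frac13\tan\theta)\ge1$.

By (14) and a), $\theta_r\cot\theta_r\le\pi r$, so $\theta_r\to\pi/2$ as $r\downarrow0$. The limit then follows from $2\theta_r\le\phi(r)/r\le\pi$.

c) For $\alpha\ge0$ and $\beta>0$, let
$$\Psi(\alpha,\beta):=(\alpha d^2+\beta R^2)+\frac1\mu\int_0^\infty\frac{ds}{\alpha s^2+\beta(s+\bar\varepsilon)^2}.$$
Write $\alpha=\beta\tan^2\theta$ and substitute $s=\bar\varepsilon u\cos\theta$. Then
$$\alpha s^2+\beta(s+\bar\varepsilon)^2=\beta\bar\varepsilon^2(1+2u\cos\theta+u^2),\qquad\int_0^\infty\frac{du}{1+2u\cos\theta+u^2}=\frac\theta{\sin\theta}, \tag{15}$$
where the last ratio is $1$ at $\theta=0$. It follows that
$$\Psi=\beta(R^2+d^2\tan^2\theta)+\frac{\theta\cot\theta}{\mu\beta\bar\varepsilon}.$$
For fixed $\theta$, the minimum over $\beta$ occurs when the two terms are equal. Minimizing next over $\theta$, we find a minimizer $(\alpha_d,\beta_d)$ of $\Psi$ at which both terms equal $T(d)$. This is (9). The optimality conditions $\partial_\alpha\Psi\ge0$ and $\partial_\beta\Psi=0$ are (10). Differentiation under the integral is justified because the denominator is at least $\beta(s+\bar\varepsilon)^2$. □

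*Proof of Proposition 3.5.* Let $T:=T(d)$, and let $w$ be as in Lemma 3.4(c).

Suppose that $E_N(d)\ge\bar\varepsilon$, and let $c$ be optimal in (6). Then $V(c,0)\le d^2$ and $V(c,\bar\varepsilon)\le R^2$. Put $\nu_k:=(c_k-c_{k+1})w(c_k)$. Using (9) and the fact that $w$ is decreasing, we get
$$T\ge\alpha_dV(c,0)+\beta_dV(c,\bar\varepsilon)=\sum_{k=1}^N\frac1{\nu_k},\qquad T=\int_0^\infty w\,ds>\sum_{k=1}^N\nu_k.$$
Adding these inequalities gives $T>N$. This proves the first claim.

Now assume that $1\le N\le T-2\log(1+T)-12$, so that $T>13$. With the substitution used in (15),
$$w(s)\,ds=\psi(u)\,du,\qquad\psi(u):=\frac A{1+2u\cos\theta+u^2},\qquad A:=T\,\frac{\sin\theta}\theta\in(8,T].$$
On the interval $I:=[8/A,A/8]$, we have $u\psi(u)\ge A\min\{u,1/u\}/4\ge2$. Since $\psi(u)\le A\min\{1,u^{-2}\}$, the integral of $\psi$ over $(0,\infty)\setminus I$ is at most $16$. Therefore
$$\int_I\Big(\psi(u)-\frac1u\Big)du\ge T-16-2\log\frac A8\ge T-12-2\log T\ge N.$$
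We can thus choose $u_1>\dots>u_{N+1}$ in $I$ such that $\psi(u)-1/u$ has integral one over each interval $[u_{k+1},u_k]$.

Let $l_k:=\log(u_k/u_{k+1})$ and $s_k:=\bar\varepsilon u_k\cos\theta$. Since $\psi(u)-1/u\ge1/u$ on $I$, we have $l_k\le1$. Hence
$$\int_{s_{k+1}}^{s_k}w\,ds=1+l_k\ge e^{l_k/2}=\sqrt{s_k/s_{k+1}}.$$
For $\varepsilon\in\{0,\bar\varepsilon\}$, the Cauchy–Schwarz inequality now gives
$$\frac{s_k+\varepsilon}{s_{k+1}+\varepsilon}\le\frac{s_k}{s_{k+1}}\le\frac{s_k-s_{k+1}}{(s_k+\varepsilon)(s_{k+1}+\varepsilon)}\int_{s_{k+1}}^{s_k}(s+\varepsilon)^2w^2\,ds.$$
Set $c_k:=s_k-s_{N+1}$. Rearranging and summing over $k$, we obtain
$$V(c,\varepsilon)\le\mu\sum_{k=1}^N\frac{(s_k+\varepsilon)^2}{s_k-s_{k+1}}<\mu\int_0^\infty(s+\varepsilon)^2w^2\,ds.$$
By (10), the pair $(c,\bar\varepsilon)$ is strictly feasible in (6). Thus $E_N(d)>\bar\varepsilon$. □

## B A technical result on regret matching

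The usual analysis of regret matching assumes bounded payoffs. The proof of Theorem 4.3 needs the following version, in which the payoffs are nonnegative but may be arbitrarily large.

**Proposition B.1.** *Let $n\ge1$, and consider at most $J$ indices $H$. Each has an integer $k_H\in[0,n]$ and a nondecreasing sequence $\Phi_H(k)\in[0,+\infty]$, defined for $k_H\le k\le n$. Let $S_H(k):=(k-k_H-\Phi_H(k))_+$ for $k\ge k_H$, and $S_H(k):=0$ for $k<k_H$. Assume that*
$$\sum_{H:\,S_H(k)>0}S_H(k)\,[\Phi_H(k+1)-\Phi_H(k)-1]\ge0,\qquad k=0,\dots,n-1. \tag{16}$$
*Then $S_H(n)\le3J^{3/2}n^{3/4}$ for every $H$.*

*Proof.* Let $W:=n^{1/4}$, and let $Z_k$ be the Euclidean norm of the vector $(S_H(k))_H$, so that $Z_0=0$. Call $k<n$ *exceptional* if some $H$ satisfies
$$S_H(k)>0\qquad\text{and}\qquad\Phi_H(k+1)-\Phi_H(k)>W.$$
Since $S_H(k)>0$ implies $\Phi_H(k)<n$, a given $H$ does so at most $n/W+1$ times. There are therefore at most $2Jn^{3/4}$ exceptional values of $k$. For each of them, the inequality $S_H(k+1)\le S_H(k)+1$, which always holds, gives
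$$Z_{k+1}\le Z_k+\sqrt J.$$

Suppose that $k$ is not exceptional. If $S_H(k)=0$, then $S_H(k+1)\le1\le W$. If $S_H(k)>0$, then $\Delta:=\Phi_H(k+1)-\Phi_H(k)$ lies in $[0,W]$, and
$$S_H(k+1)^2\le S_H(k)^2+2S_H(k)(1-\Delta)+W^2.$$
Summing over $H$ and using (16), we obtain $Z_{k+1}^2\le Z_k^2+JW^2$.

We have $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$ for $a,b,c\ge0$. Induction on $k$ therefore yields
$$Z_n\le W\sqrt{Jn}+2Jn^{3/4}\sqrt J\le3J^{3/2}n^{3/4}.\qquad\square$$
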